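# The Cost of Computing Differential Entropy under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—The plug-in estimator of $h(S+Z)$, for isotropic Gaussian noise $Z$, is the entropy of a known Gaussian mixture. Goldfeld, Greenewald, Polyanskiy and Wu evaluate it by Monte Carlo integration, whose cost grows as $\epsilon^{-2}$ in the accuracy $\epsilon$. We ask how far this can be improved in high dimension, for any fixed noise level and $n$ centers in $[-1,1]^d$. First, every nonadaptive linear quadrature rule with $T$ nodes, subject to a mild bound on its nodes and weights, has worst-case mean squared error at least $T^{-1-o(1)}$ in dimension $O(\log T)$. The Monte Carlo exponent is thus optimal among such rules. Second, under the randomized Strong Exponential Time Hypothesis, no algorithm runs in time $\epsilon^{-\alpha}$ times a polynomial in the input length, for any $\alpha<1$. This already holds in dimension $O_\alpha(\log(1/\epsilon)/\log\log(1/\epsilon))$, which is the smallest possible order. Both bounds concern high precision, where $n=\epsilon^{-o(1)}$. Third, computing the entropy to polynomially many bits is #P-hard. Finally, we find the sharp constant in the Monte Carlo error bound, which depends neither on the noise level nor on the centers.**

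## I. Introduction

Let $S\sim P$ take values in $[-1,1]^d$, and let $Z\sim\mathcal N(0,\sigma^2\mathrm I_d)$ be independent of $S$, with density $\varphi$. Motivated by information flow in noisy neural networks, Goldfeld, Greenewald, Polyanskiy and Wu [1] estimate $h(S+Z)$ from samples $\mu_1,\dots,\mu_n$ of $P$. Their sample propagation estimator is $h(g)$, where
$$g(y)\triangleq\frac1n\sum_{i=1}^n\varphi(y-\mu_i).\tag{1}$$
Its statistical risk was later shown to decay at the parametric rate [2].

To use the estimator one must evaluate a $d$-dimensional integral. The Monte Carlo (MC) method of [1] draws independent copies $Z^{(i)}_j$ of $Z$ and returns
$$\hat h_{\mathsf{MC}}\triangleq-\frac1{n\,n_{\mathsf{MC}}}\sum_{i=1}^n\sum_{j=1}^{n_{\mathsf{MC}}}\log g\big(\mu_i+Z^{(i)}_j\big).\tag{2}$$
Theorem 2 of [1] bounds its mean squared error (MSE) by $2d(2+\sigma^2)/(\sigma^2n\,n_{\mathsf{MC}})$. Each additional bit of accuracy therefore costs a factor of four. One might hope for much better, since the integrand is analytic and is described by only $nd$ known numbers.

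Many alternatives have been proposed. They include Taylor expansions [3], bounds from pairwise distances [4], polynomial fits [5], Gauss–Hermite quadrature [6] and quasi-Monte Carlo methods [7]. The entropy of a Gaussian mixture is often called intractable, but we know of no published hardness theorem for it. Existing hardness results concern other tasks, such as fitting a mixture [8] or comparing the entropies of distributions sampled by circuits [9]. The classical lower bounds for randomized quadrature [10] hide bump functions between the nodes, which cannot be done within the analytic family (1).

We prove an unconditional lower bound for linear quadrature that matches the MC rate. For arbitrary algorithms, we reduce the estimation of the acceptance probability of a linear-size, logarithmic-depth circuit to the computation of $h(g)$. The reduction loses only a subexponential factor in accuracy, so it yields an explicit exponent. Both results come from one construction, which expresses the Gaussian mean of a product of softmax functions as a well-conditioned linear combination of mixture entropies. We also prove #P-hardness and sharpen the bound of [1] to its optimal constant.

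Several ingredients are borrowed. Norming grids for polynomials go back to Ehlich and Zeller [11], and exponential sums for reciprocals are studied in [12]. We use Valiant's depth reduction [13] and the standard interpolation method of counting complexity. Our removal of decoding errors resembles probabilistic error cancellation [14]. Deriving lower bounds from the rank of a perturbed identity matrix is a known technique [15]. The use of the Gaussian Poincaré inequality for (2) is from [1].

**Notations:** Logarithms are natural unless a base is shown, $[k]\triangleq\{1,\dots,k\}$, and $\|\cdot\|$ is the Euclidean norm. A *mixture* is a density of the form (1) with centers in $[-1,1]^d$. Centers may repeat, as samples may. The parameter $\sigma>0$ is a fixed rational number, on which asymptotic notation may depend.

## II. Results for Entropy Computation under Gaussian Convolutions

### A. Preliminary Definitions

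Let $\mathcal X\subset[-1,1]^d$ be finite. A mixture with centers in $\mathcal X$ is determined by the vector $p$ of their relative frequencies. A *$T$-node linear rule* for $\mathcal X$ is an estimate
$$\hat h=\lambda_0(p)+\sum_{t=1}^T\lambda_t(p)\log g(y_t),\tag{3}$$
where the nodes $y_t\in\mathbb R^d$ and the linear forms $\lambda_t$ are random. Their joint law may depend on $\mathcal X$ and $\sigma$ in any way, but not on $p$.

Put $L\triangleq e^{\sqrt{\log T}}$. The rule is *tame* if, with probability at least $1/2$, all nodes have norm at most $L$ and all coefficients of the forms have absolute value at most $e^L$. Note that $e^L$ grows faster than every power of $T$.

The form (3) covers (2), with coinciding centers sharing their noise samples. It covers antithetic, quasi-Monte Carlo, Gauss–Hermite and sparse-grid rules applied to each component. Since $g(y_t)$ is linear in $p$, it also covers fixed cubature of $-g\log g$.

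For general algorithms, the input is a list of centers with dyadic coordinates and an integer $b\ge2$ in unary. Its total bit length is $\ell$. The output must be within $\epsilon\triangleq2^{-b}$ of $h(g)$ with probability at least $2/3$. An algorithm has *exponent* $\alpha\ge0$ if it runs in time $\ell^{O(1)}\epsilon^{-\alpha}$. The MC method has exponent 2.

We use the randomized form of the Strong Exponential Time Hypothesis (SETH) [16]. It states that for every $\delta>0$ there is a $w$ such that no bounded-error algorithm decides $w$-SAT on $m$ variables in time $O(2^{(1-\delta)m})$.

### B. Error of Linear Rules

**Theorem 1 (Optimality of the MC Rate)** *For every sufficiently large $T$ there are a dimension $d=(1+o(1))\log_2T$ and a set $\mathcal X\subset[-1,1]^d$ of size $T^{o(1)}$ with the following property. Every tame $T$-node linear rule for $\mathcal X$ satisfies*
$$\mathbb E\big(\hat h-h(g)\big)^2\ge T^{-1-o(1)}$$
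*for some mixture $g$ with $n=T^{o(1)}$ centers in $\mathcal X$. The $o(1)$ terms do not depend on the rule.*

The constant in the bound of [1], on the other hand, can be improved.

**Theorem 2 (Sharp MSE Bound)** *For all centers in $\mathbb R^d$ and all $\sigma>0$,*
$$\mathbb E\big(\hat h_{\mathsf{MC}}-h(g)\big)^2\le\frac{d}{2n\,n_{\mathsf{MC}}},$$
*with equality when the centers coincide.*

This removes the factor $\sigma^{-2}$ and the support and moment assumptions of [1, Theorem 2]. The proof also shows that MC with $\lfloor T/|\mathcal X|\rfloor$ samples at each point of $\mathcal X$ has MSE at most $T^{-1+o(1)}$ in the setting of Theorem 1. That rule is tame, so the exponent in Theorem 1 is exact.

### C. Running Time of Arbitrary Algorithms

Let $\mathcal C_c(m)$ be the class of Boolean circuits of fan-in two with $m$ inputs, at most $cm$ gates and depth at most $c\log m$. Write $\mathbb EF$ for the fraction of inputs accepted by $F$.

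**Theorem 3 (Accuracy-Preserving Reduction)** *Fix $c\ge1$ and $\delta\in(0,1]$, and let $m$ be sufficiently large. From $F\in\mathcal C_c(m)$ one can compute, deterministically and in time $2^{\delta m}$, rational numbers $c_0,c_1,\dots$ and mixtures $g_1,g_2,\dots$ such that*
$$\Big|\mathbb EF-c_0-\sum_{\nu\ge1}c_\nu h(g_\nu)\Big|\le2^{-2m},\qquad\sum_{\nu\ge1}|c_\nu|\le2^{o(m)}.\tag{4}$$
*Each $g_\nu$ has bit length $2^{o(m)}$ and dimension at most $300m/(\delta\log m)$.*

**Corollary 1 (Lower Bound on the Exponent)**

1) *Suppose some algorithm has exponent $\alpha$. Then for all $c,\delta>0$, the mean of $F\in\mathcal C_c(m)$ can be estimated within any $\eta\in[2^{-m-2},1]$, with probability at least $2/3$, in time $O(2^{\delta m}\eta^{-\alpha})$.*
2) *Assume randomized SETH. For every $\alpha<1$ there is a $K$ such that no algorithm has exponent $\alpha$, even on inputs with $d\le Kb/\log b$.*

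A weaker assumption already excludes a running time polynomial in $b$.

**Theorem 4 (#P-Hardness)** *Computing $h(g)$ within $2^{-b}$ is #P-hard under polynomial-time Turing reductions.*

Three comments delimit these results.

1) The hard mixtures have equal weights and a common isotropic covariance. The results therefore apply to the estimator of [1] itself.
2) In Theorem 1 and Corollary 1(2), the accuracy is finer than every inverse power of $n$. These results limit the convergence rate of a method whose other costs are polynomial. They do not determine the cost of reaching the statistical accuracy $n^{-1/2}$.
3) For unrestricted classical algorithms, a gap remains between the exponents 1 and 2. By Corollary 1(1), an exponent below 2 would beat random sampling exponentially on every class $\mathcal C_c(m)$, for instance at $\eta=2^{-m/10}$. We know of no such algorithm, but we do not rule one out under SETH.

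**Remark 1 (The Dimension Threshold)** *The function $g\log g$ extends analytically to $\|\mathrm{Im}\,y\|_\infty\le\sigma^2/d$, where each summand of $g/\varphi$ has argument in $[-1,1]$. The standard analysis of the trapezoidal rule [17] then gives accuracy $2^{-b}$ with $(b+d)^{O(d)}$ nodes. This is $\epsilon^{-o(1)}$ when $d=o(b/\log b)$, so the order of the dimension in Corollary 1(2) cannot be lowered.*

**Remark 2 (Quantum Algorithms)** *Quantum mean estimation [18] attains exponent 1. By Theorem 3, a smaller quantum exponent would give a $\delta>0$ such that the solutions of circuits in every $\mathcal C_c(m)$ can be counted in quantum time $O(2^{(1-\delta)m})$. Related counting hypotheses are studied in [19].*

## III. Proofs of the Results

### A. From Entropies to Products

Let $Y\sim\mathcal N(0,\mathrm I_d)$ and $\psi(v)\triangleq v\log v$. For a finite multiset $\mathcal M\subset\mathbb R^d$, set
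$$G_{\mathcal M}(y)\triangleq\sum_{x\in\mathcal M}e^{\langle x,y\rangle-\|x\|^2/2},\qquad\Psi(\mathcal M)\triangleq\mathbb E\,\psi\big(G_{\mathcal M}(Y)\big).$$
Let $n=|\mathcal M|$, let $\mathrm O$ be orthogonal, and let $g$ have the centers $\sigma\mathrm Ox$, $x\in\mathcal M$. After rescaling and rotating, $g$ is $G_{\mathcal M}/n$ times the standard Gaussian density. Hence
$$\Psi(\mathcal M)=n\Big(\frac d2\log(2\pi e\sigma^2)+\log n-h(g)\Big)+\frac12\sum_{x\in\mathcal M}\|x\|^2.\tag{5}$$

Unless stated otherwise, $\mathrm O$ is the Hartley matrix, with entries $d^{-1/2}(\cos+\sin)(2\pi ij/d)$. It satisfies
$$\|\sigma\mathrm Ox\|_\infty\le\sigma\sqrt{2/d}\,\|x\|_1,\tag{6}$$
which will place the centers in the cube.

Rounding the centers is harmless. If they move with velocities $\dot\mu_i$, the derivative of $h(g)$ is $-\frac1n\sum_i\mathbb E\langle\nabla\log g(\mu_i+Z),\dot\mu_i\rangle$. The Fisher information of $g$ is at most $d/\sigma^2$. Therefore
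$$|h(g)-h(g')|\le\frac{\sqrt d}{\sigma}\max_i\|\mu_i-\mu_i'\|.\tag{7}$$

The first lemma approximates a ratio over a wide range of scales. Its exponents must be integers because they will become multiplicities of centers.

**Lemma 1 (Ratios as Exponential Sums)** *Let $q,J\ge1$ be integers and $Q=4q^2$. In time polynomial in $q$ and $J$ one can compute a sum $R(u,v)=\sum_ia_ie^{-\alpha_iu-\beta_iv}$ with at most $(J+1)(Q+1)^2$ terms, integer exponents in $[0,2^JQ]$, and rational coefficients satisfying $\sum_i|a_i|\le(J+1)Q$, such that*
$$\Big|R(u,v)-\frac u{u+v}\Big|\le(J+4)Q2^{-q}$$
*whenever $u,v\ge0$ and $q2^{-J}\le Q(u+v)\le1$.*

*Proof:* Let $f$ be a polynomial of degree at most $q$ on $[0,1]^2$. Markov's inequality gives $\|\partial_if\|_\infty\le2q^2\|f\|_\infty$. Hence $\|f\|_\infty$ is at most twice the maximum of $|f|$ on the grid of mesh $1/Q$. The functional
$$\mathcal Df\triangleq-\int_0^1(\partial_1f)(t,t)\,dt$$
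is thus bounded by $Q$ times that maximum. By duality, there are coefficients with $\sum|a_{\alpha\beta}|\le Q$ such that
$$\mathcal Df=\sum_{\alpha,\beta=0}^Qa_{\alpha\beta}f(\alpha/Q,\beta/Q)$$
for all such $f$. These conditions form a rational linear program of polynomial size.

Put $s=u+v$ and $E(u,v)=\sum a_{\alpha\beta}e^{-(\alpha u+\beta v)/Q}$. The function $f_0(t_1,t_2)=e^{-ut_1-vt_2}$ has $\mathcal Df_0=\frac us(1-e^{-s})$. Let $f$ be the degree-$q$ Taylor polynomial of $e^{-z}$ at $s/2$, evaluated at $z=ut_1+vt_2$. With $\rho=(s/2)^{q+1}/(q+1)!$ we have
$$\|f-f_0\|_\infty\le\rho,\qquad\|\partial_1(f-f_0)\|_\infty\le2(q+1)\rho\le Q\rho.$$
Consequently, for every $s>0$,
$$\Big|E(u,v)-\frac us(1-e^{-s})\Big|\le2Q\rho\le Q2^{-q}e^s.$$

Now define
$$R_0(u,v)=E(u,v)+\sum_{i=0}^{J-1}e^{-2^is}E(2^iu,2^iv).$$
The main terms telescope to $\frac us(1-e^{-2^Js})$. For $q2^{-J}\le s\le1$, the distance from $u/s$ is therefore at most $(e+J)Q2^{-q}+e^{-q}$. Take $R(u,v)=R_0(Qu,Qv)$. ∎

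**Lemma 2 (Softmax Products from Entropies)** *Let $m$ be sufficiently large, $d\le2m$ and $k\le m^{0.92}$. For $j\in[k]$, let $\mathcal A_j,\mathcal B_j\subset\mathbb R^d$ be disjoint sets of vectors of norm at most $m^{0.4}$, with $1\le|\mathcal A_j\cup\mathcal B_j|\le e^{\sqrt m}$. Then*
$$\bigg|\mathbb E\prod_{j=1}^k\frac{G_{\mathcal A_j}(Y)}{G_{\mathcal A_j}(Y)+G_{\mathcal B_j}(Y)}-\sum_\nu c_\nu\Psi(\mathcal M_\nu)\bigg|\le2^{-4m},\tag{8}$$
*where each $\mathcal M_\nu$ consists of at least one copy of the origin and some number of copies of each $\mathcal A_j$ and $\mathcal B_j$. The coefficients and the numbers of copies depend only on $m$ and $k$, and are computable to $O(m)$ bits in time $2^{o(m)}$. The number of terms, the sum $\sum|c_\nu|$ and the sizes $|\mathcal M_\nu|$ are at most $2^{o(m)}$, uniformly.*

*Proof:* Take $R$ from Lemma 1 with $q=5m$ and $J=\lceil30m^{0.9}\rceil$. Set $W=Q2^{\lceil11m^{0.9}\rceil}$ and $r=\lceil\sqrt m\rceil$. Let $\tau$ be independent of $Y$, with density
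$$\kappa^{-1}t^{-2}(1-e^{-t})^re^{-t},\qquad t>0.$$
Integrating over $[1,2]$ shows that $\kappa\ge2^{-r-5}$. Since $\psi''(v)=\int_0^\infty e^{-tv}dt$, taking $r$ differences with step $W$ gives
$$\sum_{i=0}^r(-1)^i\binom ri\psi\big((i+1)W+H\big)=W\kappa\,\mathbb Ee^{-\tau H/W}\tag{9}$$
for every $H\ge0$. The case $H=0$ is an explicit formula for $\kappa$.

Consider
$$\Pi\triangleq\prod_{j=1}^kR\big(\tau G_{\mathcal A_j}(Y)/W,\ \tau G_{\mathcal B_j}(Y)/W\big).$$
Expanding the product gives a combination of terms $e^{-\tau H/W}$, where $H=\sum_j(\alpha_jG_{\mathcal A_j}+\beta_jG_{\mathcal B_j})$ has integer coefficients in $[0,2^JQ]$. The origin contributes 1 to $G$, so $(i+1)W+H=G_{\mathcal M}$ for a multiset of the required form and of size $2^{O(m^{0.9})}$. By (9),
$$\mathbb E\Pi=\sum_\nu c_\nu\Psi(\mathcal M_\nu).$$
The number of terms and $\sum|c_\nu|$ are at most $2^{O(r)}m^{O(k)}=2^{o(m)}$.

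It remains to compare $\Pi$ with the product in (8). Gaussian concentration gives $\mathbb P(\|Y\|>5\sqrt m)\le e^{-4.5m}$. Moreover,
$$\mathbb P\big(|\log\tau|>m^{0.9}\big)\le2^{r+5}\Big(e^{-(r-1)m^{0.9}}+\exp\big(-e^{m^{0.9}}\big)\Big)\le e^{-5m}.$$
Outside these two events, $|\log(G_{\mathcal A_j}+G_{\mathcal B_j})|\le6m^{0.9}$ for every $j$, and so
$$q2^{-J}\le2^{-22m^{0.9}}\le Q\tau(G_{\mathcal A_j}+G_{\mathcal B_j})/W\le1.$$
Lemma 1 then applies to each factor, and the two products differ by at most $2k(J+4)Q2^{-5m}$.

The exceptional events have total probability at most $2^{-6m}$. On them the difference is at most $1+((J+1)Q)^k=2^{o(m)}$. Adding the two contributions proves (8). ∎

### B. Proof of Theorem 1

We combine entropies into a large diagonal matrix. We then show that a rule with few nodes can only produce a matrix that is nearly of low rank.

*The diagonal matrix.* Let $d=m$, where $\log_2T\le m\le2\log_2T$ is chosen below, and let $\Lambda=m^{0.3}$. Partition $[m]$ into $k_0\le2m^{0.9}$ blocks $I_j$ of size at most $m^{0.1}$. Let $\mathcal X_j$ consist of the vectors with entries $\pm\Lambda$ on $I_j$ and zeros elsewhere. Put
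$$\mathcal X=\sigma\mathrm O\Big(\{0\}\cup\bigcup_j\mathcal X_j\Big).$$
This set has $2^{o(m)}$ points, and it lies in the cube by (6).

For $U\subseteq[m]$, split $\mathcal X_j$ into $\mathcal X_j^+(U)$ and $\mathcal X_j^-(U)$ according to the sign of $\prod_{u\in U\cap I_j}x(u)$. Then
$$\frac{G_{\mathcal X_j^+(U)}(y)-G_{\mathcal X_j^-(U)}(y)}{G_{\mathcal X_j}(y)}=\prod_{u\in U\cap I_j}\tanh(\Lambda y(u)).\tag{10}$$
Define a $2^m\times2^m$ matrix by
$$M(U,V)=\mathbb E\prod_{u\in U}\tanh(\Lambda Y(u))\prod_{u\in V}\tanh(\Lambda Y(u)).$$
It is diagonal by symmetry. Since $\mathbb E\,\mathrm{sech}^2(\Lambda Y(1))\le1/\Lambda$, its diagonal entries are at least $\xi\triangleq(1-1/\Lambda)^m=2^{-o(m)}$.

Use (10) to expand each entry into $2^{2k_0}$ signed products, and apply Lemma 2 to each with $k=2k_0$. We find that $M$ is entrywise within $2^{-3m}$ of
$$M^\circ(U,V)=\sum_\nu c_\nu\Psi\big(\mathcal M'_\nu(U)\uplus\mathcal M''_\nu(V)\big).\tag{11}$$
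Here $\uplus$ is multiset union, $\mathcal M'_\nu(U)$ contains the origin, and $c_\nu$ does not depend on $U$ or $V$. Let $\Gamma=2^{o(m)}$ bound the number of terms, the sum $\sum|c_\nu|$ and the sizes of the multisets.

*The rank bound.* Fix a realization of the rule that satisfies the tameness bounds. Replace $h(g)$ by $\hat h$ in (5), and let $\hat M$ be the matrix that then results from (11).

For a fixed $\nu$, regard each quantity in (3) and (5) as a matrix indexed by $(U,V)$. We have $n=n'(U)+n''(V)$, so every function of $n$ has rank at most $\Gamma$. The quantities $\sum\|x\|^2$ and $n\lambda_t(p)$ are each a function of $U$ plus a function of $V$, so they have rank at most 2. Finally,
$$\log g(y_t)=\log\big(A_t(U)+B_t(V)\big)-\log n,$$
where $A_t$ and $B_t$ are the sums of $\varphi(y_t-\mu)$ over the two groups of centers. For large $T$, the values of $A_t$ and the nonzero values of $B_t$ lie in $[e^{-L^3},e^{L^3}]$.

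Group the rows by the dyadic interval containing $A_t$. Group the columns likewise, with a separate group for $B_t=0$. On each of the resulting $O(L^6)$ blocks, $A_t+B_t$ ranges within some interval $[z,2z]$. There the Taylor polynomial of the logarithm at $3z/2$, of degree $\lceil2L\rceil$, has error at most $e^{-2L}$. Evaluated at $A_t+B_t$, it has rank $O(L)$. Thus $\log(A_t+B_t)$ is entrywise within $e^{-2L}$ of a matrix of rank $O(L^7)$.

Rank is subadditive, and it is submultiplicative under entrywise products. Hence $\hat M$ is entrywise within $\Gamma^2Te^{-L}\le2^{-3m}$ of a matrix $M'$ of rank $O(\Gamma^2L^7T)$. As $L=T^{o(1)}$, we can choose $m=(1+o(1))\log_2T$ so that this rank is at most $2^{m-1}$.

*Conclusion.* By the Eckart–Young theorem, the Frobenius norm of $M-M'$ is at least $\xi2^{(m-1)/2}$. Therefore, with probability at least $1/2$,
$$\|M^\circ-\hat M\|_F\ge\xi2^{(m-1)/2}-2\cdot2^{-2m}\ge\tfrac12\xi2^{m/2}.$$
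Let $\Delta$ be the largest MSE of the rule on the mixtures in (11). By (5) and Minkowski's inequality, each entry of $M^\circ-\hat M$ has second moment at most $\Gamma^4\Delta$. It follows that $4^m\Gamma^4\Delta\ge\xi^22^m/8$, which gives $\Delta\ge2^{-m-o(m)}=T^{-1-o(1)}$. ∎

### C. Proof of Theorem 2

Rescaling adds a constant to $\log g$, so assume $\sigma=1$. Let $C$ be uniform on the list of centers and $V=C+Z$. Put $\mathsf{mmse}=\mathbb E\|C-\mathbb E[C|V]\|^2$ and $\imath(c,z)=\log\varphi(z)-\log g(c+z)$. Differentiation gives
$$\nabla_z\imath=c-\mathbb E[C|V=c+z],\qquad\nabla_z^2\imath=-\mathrm{Cov}(C|V=c+z).$$
The Gaussian Poincaré inequality yields $\mathbb E\,\mathrm{Var}(\imath|C)\le\mathsf{mmse}$. Integrating by parts twice yields
$$\mathbb E\,\mathrm{Cov}\big(\|Z\|^2,\imath\,\big|\,C\big)=\mathbb E\,\mathrm{tr}\,\nabla_z^2\imath=-\mathsf{mmse}.$$
Up to a constant, $-\log g(V)=\frac12\|Z\|^2+\imath$. Hence
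$$\mathbb E\,\mathrm{Var}\big(\log g(V)\,\big|\,C\big)=\frac d2-\mathsf{mmse}+\mathbb E\,\mathrm{Var}(\imath|C)\le\frac d2.\tag{12}$$
The estimate (2) is unbiased, and its variance is the left side of (12) divided by $n\,n_{\mathsf{MC}}$. If the centers coincide, then $\imath=0$ and equality holds.

If coinciding centers share their samples, the variance is $\sum_xp_x^2\,\mathrm{Var}(\log g(x+Z))/n_{\mathsf{MC}}$. By (12) this is at most $d/(2n_{\mathsf{MC}})$, which gives the bound stated after the theorem. ∎

### D. Proofs of Theorem 3 and Corollary 1

*Step 1: Localizing the circuit.* We use Valiant's depth reduction [13]. For fixed $c$, one can find in polynomial time $O(m/\log\log m)$ wires of $F\in\mathcal C_c(m)$ whose removal leaves depth at most $0.01\log_2m$.

Guess the values on these wires. Impose one constraint per wire, stating that its source has the guessed value, and one stating that the output is 1. Each input satisfies the wire constraints for exactly one guess. There are $o(m)$ constraints, each involving at most $m^{0.01}$ input bits. Hence only $o(m)$ bits occur in more than $m^{0.01}$ constraints. Enumerate and substitute the values of those bits, keeping them as dummy variables.

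This expresses $\mathbb EF$ as a combination of $2^{o(m)}$ means $\mathbb EF'$, with coefficients in $[0,1]$. Each $F'$ is a conjunction of at most $m$ constraints. Each constraint involves at most $m^{0.01}$ bits, and each bit occurs in at most $m^{0.01}$ constraints.

Let $N$ be the largest power of two not exceeding $m^{\delta/100}$. Pack the bits, padded if necessary, into $d_0=\lceil m/\log_2N\rceil$ labels $a_u\in[N]$. Collect the constraints into $k\le m^{0.92}$ groups of at most $\lceil m^{0.09}\rceil$ each. Then
$$F'(a)=\prod_{j=1}^kf_j(a_{I_j}),\qquad f_j\in\{0,1\},\quad|I_j|\le2m^{0.1},$$
and each label $u$ occurs in $r_u\le m^{0.02}$ factors. Set $d=2d_0$. For large $m$ this lies between $m/\log m$ and $300m/(\delta\log m)$.

*Step 2: Reading labels from Gaussian noise.* Let $\Lambda=m^{0.3}$. For $a\in[N]$ and $y\in\mathbb R^2$, define
$$z_a=\Lambda\Big(\cos\frac{2\pi a}N,\sin\frac{2\pi a}N\Big),\qquad\pi_a(y)=\frac{e^{\langle z_a,y\rangle}}{\sum_{a'}e^{\langle z_{a'},y\rangle}}.$$
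Write $Y=(Y_1,\dots,Y_{d_0})$ with $Y_u\in\mathbb R^2$. Encode an assignment $a\in[N]^{I_j}$ by the vector with $z_{a_u}$ in each block $u\in I_j$ and zeros elsewhere. Put this vector in $\mathcal A_j$ if $f_j(a)=1$, and in $\mathcal B_j$ otherwise.

These sets satisfy the hypotheses of Lemma 2. Their elements have $\|x\|_1\le3m^{0.4}$, so (6) places the corresponding centers in the cube. For a given $j$ all the vectors have the same norm, and hence
$$\frac{G_{\mathcal A_j}(Y)}{G_{\mathcal A_j}(Y)+G_{\mathcal B_j}(Y)}=\sum_{a\in[N]^{I_j}}f_j(a)\prod_{u\in I_j}\pi_{a_u}(Y_u).$$

Thus Lemma 2 evaluates the mean of $\prod_jf_j$ in a modified experiment, where each factor receives its own copy of label $u$. Given $Y_u$, the $r_u$ copies are independent draws from $\pi(Y_u)$. Call their unconditional joint law $\tilde P_u$. To obtain $\mathbb EF'$ we need instead the law $P_u$, under which all copies equal one uniform label.

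The two laws are close. The maximizer $a^*$ of $\pi_a(Y_u)$ is uniform by symmetry. Distinct points $z_a$ are at distance at least $4\Lambda/N$, and $\mathbb Ee^{-t|\zeta|}\le1/t$ for a standard normal $\zeta$. Therefore
$$\mathbb E(1-\pi_{a^*})\le\sum_{a<a'}\mathbb Ee^{-|\langle z_a-z_{a'},Y_u\rangle|}\le\frac{N^3}{8\Lambda}.$$
A union bound over the copies gives
$$\|P_u-\tilde P_u\|_1\le r_uN^3/\Lambda\le m^{-1/4}.\tag{13}$$

*Step 3: Cancelling the decoding errors.* For a signed measure $\omega$ on all copies of all labels, let $\langle\omega\rangle$ be the integral of $\prod_jf_j$ against $\omega$. Then
$$\mathbb EF'=\sum_{U\subseteq[d_0]}\Big\langle\bigotimes_{u\in U}(P_u-\tilde P_u)\otimes\bigotimes_{u\notin U}\tilde P_u\Big\rangle.$$
Let $D=\lceil16m/\log_2m\rceil$. By (13), the terms with $|U|>D$ contribute at most $2^{d_0}m^{-D/4}\le2^{-4m+o(m)}$ in absolute value. Discard them and expand the differences in the remaining terms. This leaves at most $3^{d_0}=2^{o(m)}$ terms of the form
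$$\pm\Big\langle\bigotimes_{u\in V}P_u\otimes\bigotimes_{u\notin V}\tilde P_u\Big\rangle,\qquad|V|\le D.$$

Each of these is an average over the values of the labels in $V$. There are at most $N^D\le2^{0.16\delta m+o(m)}$ choices. After substituting one choice into the $f_j$, we are in the situation of Step 2 with index sets $I_j\setminus V$, and Lemma 2 applies. The averaging increases the number of terms, but it increases neither the sum of absolute coefficients nor the error.

*Step 4: Collecting the terms.* Convert each $\Psi(\mathcal M_\nu)$ to an entropy by (5), which multiplies its coefficient by $-|\mathcal M_\nu|$. We obtain at most $2^{0.16\delta m+o(m)}$ mixtures with $2^{o(m)}$ centers each. The sum of absolute coefficients is $2^{o(m)}$, and the error is at most $2^{-4m+o(m)}$. Round all centers and coefficients to $5m$ binary places. By (7), and since $|h(g_\nu)|=O(m)$, the error remains below $2^{-2m}$. This proves Theorem 3. ∎

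For Corollary 1(1), assume $\delta\le1$ and apply Theorem 3 with $\delta/2$. Evaluate each entropy to accuracy $\eta/(2+2\sum_{\nu\ge1}|c_\nu|)=\eta2^{-o(m)}$. Taking the median of $O(m)$ runs makes all evaluations accurate simultaneously with probability at least $2/3$. Each takes time $2^{o(m)}\eta^{-\alpha}$, and (4) gives the claim.

For part 2, take $\eta=2^{-m-2}$, which determines the number of solutions exactly. The calls have $b\ge m$, so $d\le Kb/\log b$ with $K=600/\delta$. The sparsification lemma [20] writes any $w$-CNF, in time $2^{\delta m}m^{O(1)}$, as a disjunction of at most $2^{\delta m}$ $w$-CNFs on the same variables with $O_{w,\delta}(m)$ clauses each. These belong to $\mathcal C_c(m)$ for some $c=c(w,\delta)$. We can thus decide $w$-SAT in time $2^{(\alpha+2\delta)m}m^{O(1)}$ for every $w$. The choice $\delta=(1-\alpha)/4$ contradicts SETH. ∎

### E. Proof of Theorem 4

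Counting perfect matchings is #P-hard [21]. Take a graph with $d=2k$ vertices and a nonempty edge set $\mathcal E$. We may assume that $k$ is large. Put $r=k^4$ and let $0\le s\le1/r$. For each edge $e$, let $x_e$ be $\sqrt s$ times its incidence vector, and write $G=G_{\{x_e:e\in\mathcal E\}}(Y)$. Here we use $\mathrm O=\mathrm I_d$, and the centers $\sigma x_e$ lie in the cube.

The Gaussian moment generating function gives
$$\mathbb EG^j=\sum_{e_1,\dots,e_j\in\mathcal E}z^{\sum_{i<i'}|e_i\cap e_{i'}|},\qquad z=\exp(s).\tag{14}$$
For $j=k$ this is a polynomial in $z$ of degree at most $k^2$. Its constant term is $k!$ times the number of perfect matchings. For $j=r+1$, (14) gives $\mathbb EG^{r+1}\le(3|\mathcal E|)^{r+1}$.

Let $W=30r|\mathcal E|$. By (5) and (7), the numbers $\mathbb E\psi(W+iG)$ for $i=0,\dots,r$ can be found within $W10^{-r}$ from entropy computations of polynomial input length.

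For $x\ge0$, the degree-$r$ Taylor polynomial of $\psi(W+x)$ has error at most $x^{r+1}/W^r$. The computed numbers are therefore within $2W10^{-r}$ of the values of a polynomial in $i$ of degree at most $r$. The coefficient of $i^k$ in that polynomial is
$$\frac{(-1)^k\,\mathbb EG^k}{k(k-1)W^{k-1}}.$$
The $i$-th Lagrange basis polynomial on $\{0,\dots,r\}$ has coefficients of absolute value at most $(r+1)\binom ri$. Interpolation thus recovers $\mathbb EG^k$ with error at most $2k^2W^k(r+1)5^{-r}\le2^{-r}$.

Repeat this for $s=j/(rk^2)$ with $j=0,\dots,k^2$. The resulting nodes $z$ lie in $[1,3]$ and are at least $k^{-6}$ apart. Extrapolating to $z=0$ multiplies the error by at most $(k^2+1)(3k^6)^{k^2}=2^{o(r)}$. Rounding to the nearest integer gives the constant term of (14) for $j=k$, and hence the number of perfect matchings. ∎
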